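# What Do Pathwise Policy Gradients See in Active Feature Acquisition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Active feature acquisition (AFA) trains a policy to choose which costly features a predictor observes. Non-myopic pathwise policy gradients (NM-PPG) do this by backpropagating the prediction loss through a straight-through rollout. We ask what this gradient can detect once the predictor has been fitted, and we give an exact answer. With $k$ acquisitions and a Bayes-optimal predictor, the mean gradient vanishes for every architecture if and only if the label is conditionally uncorrelated with all polynomials of degree at most $k$ in the features that were *not* acquired. Every problem with bounded features can be made invisible in this sense by a lossless recoding that alters an arbitrarily small fraction of instances. For minibatches of size $N$ at temperature $\tau\to0$, the detectable degree falls to $\min\{k,\lfloor\log N/\log(1/\tau)\rfloor\}$. Under a soft budget with one acquisition, low-temperature training solves a zero-sum game, whose equilibrium can favor pure noise over a highly informative feature.

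## 1 Introduction

A clinician ordering tests, or a robot choosing measurements, pays for each piece of evidence before making a decision. *Active feature acquisition* (AFA) models such tasks with two components: a policy that acquires features sequentially, and a predictor that maps the acquired values to a label.

Pathwise methods train the policy by differentiating the predictor's loss with respect to the acquisition mask. *(i)* GDFS differentiates one relaxed acquisition (Covert et al., 2023). *(ii)* DiFA differentiates one discrete acquisition (Ghosh & Lan, 2023), using the straight-through (ST) estimator (Bengio et al., 2013; Jang et al., 2017). *(iii)* NM-PPG extends ST differentiation to the whole trajectory (Aronsson & Haghir Chehreghani, 2026). Its authors prove that the relaxed objective is consistent and bound the variance of the ST gradient. They note that this gradient is biased, but do not characterize its mean.

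General analyses of ST estimators fix a differentiable downstream function and prove exactness when it is a low-degree polynomial of the discrete variable (Shekhovtsov, 2021; 2023; Liu et al., 2023; He & Wu, 2026). In AFA, the downstream function is learned, and its behavior between binary masks depends on the architecture. One might therefore hope that a good enough predictor would supply a useful gradient. This raises a basic question: *which dependencies between features and labels can the ST gradient detect when the predictor is optimal and the architecture is arbitrary?*

We answer it through one integer attached to the data distribution, the *residual degree*. We make five contributions. *(i)* We prove that the mean NM-PPG gradient vanishes for all architectures exactly when the residual degree exceeds the horizon (Section 3.2). *(ii)* We show that every bounded problem has an equivalent version on which this happens, and we give an encoding that prevents it (Section 3.2). *(iii)* We determine the batch size needed to detect each degree at low temperature (Section 3.3). *(iv)* We extend the obstruction to imperfect predictors (Section 3.4). *(v)* For soft budgets and one acquisition, we identify the global limit of low-temperature mean training dynamics, which can deploy the worst available action (Sections 3.5 and 4).

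The closest precursor of our main argument comes from network pruning, where the first-order saliency of a retained unit has mean zero at convergence (LeCun et al., 1990; Molchanov et al., 2017). Appendix A details this and other connections.

## 2 Problem Formulation

Let $(x,y)$ be a random instance with $d$ features and a label from a finite set. A feature $x_a$ may be a vector, such as a one-hot code, whose coordinates are acquired together. All features have finite moments of every order. For $S\subseteq[d]$, let $p_S\triangleq\mathbb E[e_y\mid x_S]$ be the label posterior, where $e_y$ is the one-hot label.

**Acquisition Process.** We follow Aronsson & Haghir Chehreghani (2026). A mask $m$ produces the input $x(m)\triangleq(m\odot x,m)$, and we write $(v,m)$ for a generic input. The policy has logits $z_\theta(v,m)$. The predictor is $f=\operatorname{softmax}(u(v,m))$, with cross-entropy loss $\ell$.

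Until Section 3.5, we use a hard budget of $k$ unit-cost features, with $1\le k<d$. Starting from $m_0=0$, step $t$ acquires the unobserved feature $a_t$ that maximizes $z_{t,a}+\varepsilon_{t,a}$. Here $z_t=z_\theta(x(m_t))$, and the $\varepsilon_{t,a}$ are independent standard Gumbel variables. The objective is $J=\mathbb E[\ell(f(x(m_k)),y)]$.

**Straight-Through Gradient.** At temperature $\tau>0$, define
$$
\tilde r_t=\operatorname{softmax}\big((z_t+\varepsilon_t)/\tau\big),\qquad \tilde m_{t+1}=\tilde m_t+(1-\tilde m_t)\odot\tilde r_t,\qquad \tilde m_0=0, \tag{1}
$$
where acquired features receive logit $-\infty$. NM-PPG evaluates both networks at the hard masks $m_t$ and uses the derivative of $\tilde m_t$ as that of $m_t$. We write $g$ for the resulting gradient of the loss with respect to $\theta$, and $\widehat g$ for the average of $N$ independent copies.

**Networks.** A *network* is any map that is differentiable at the inputs $x(m)$ with binary $m$, and whose values and first derivatives there have finite moments of every order. A predictor network is *Bayes* if $f(x(\mathbf 1_S))=p_S$ almost surely whenever $|S|\le k$. We assume that one exists, as it does for every finitely supported distribution with positive posteriors. Bayes predictors minimize the unregularized population loss on binary masks, which is the target of predictor training. Their values elsewhere are unconstrained.

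## 3 Residual Degree and the Reach of Pathwise Gradients

This section states our results. Appendix B contains the proofs.

### 3.1 Gradient Chains and Residual Degree

Let $B_t\triangleq\partial_\theta z_\theta(x(m_t))$. For $t<k$, let $K_t$ be the Jacobian of $m\mapsto z_\theta(x(m))$ at $m_t$, and let $K_k$ be that of $m\mapsto u(x(m))$ at $m_k$. Define
$$
R_t\triangleq\frac{\operatorname{Diag}(\tilde r_t)-\tilde r_t\tilde r_t^\top}{\tau},\qquad D_{t,t'}\triangleq\prod_{l<t,\ l\ne t'}\operatorname{Diag}(1-\tilde r_l).
$$
By (1), $1-\tilde m_t=\prod_{l<t}(1-\tilde r_l)$ coordinatewise. The ST derivatives therefore satisfy
$$
\partial_\theta\tilde m_t=\sum_{t'<t}D_{t,t'}R_{t'}\big(B_{t'}+K_{t'}\,\partial_\theta\tilde m_{t'}\big),\qquad g=(f-e_y)^\top K_k\,\partial_\theta\tilde m_k,
$$
where $f$ is the terminal prediction. Unrolling gives $g=\sum_{j=1}^kg^{(j)}$, with $g^{(j)}=(f-e_y)^\top H^{(j)}$ and
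$$
H^{(j)}=\sum_{0\le t_1<\dots<t_j<k}(K_kD_{k,t_j}R_{t_j})(K_{t_j}D_{t_j,t_{j-1}}R_{t_{j-1}})\cdots(K_{t_2}D_{t_2,t_1}R_{t_1})B_{t_1}. \tag{2}
$$
Thus $g^{(j)}$ collects the chains that pass through $j$ decisions. In particular, $g^{(1)}$ is the gradient obtained by detaching the policy's inputs.

If $F$ denotes the network used at step $t$, column $b$ of $K_t$ equals
$$
\partial_{v_b}F(x(m_t))\,x_b+\partial_{m_b}F(x(m_t)). \tag{3}
$$
Both partial derivatives depend only on acquired values. Hence $K_t$ is *affine* in the unacquired features, however nonlinear the network is. This motivates the following definition.

**Definition 1 (Residual degree).** The residual degree $s_k^*$ is the least $s\ge1$ for which some set $S$ of size $k$, and some monomial $x^\beta$ of degree $s$ in the coordinates of the features outside $S$, satisfy
$$
\mathbb E\big[(e_y-p_S)\,x^\beta\mid x_S\big]\ne0\quad\text{with positive probability.} \tag{4}
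$$
If there is no such $s$, then $s_k^*=\infty$.

### 3.2 An Exact Characterization

**Theorem 1 (What the mean gradient detects).**

*(i) For every policy network, Bayes predictor and temperature, $\mathbb E[g^{(j)}]=0$ whenever $j<s_k^*$.*

*(ii) If $s=s_k^*\le k$, there are a policy network and a Bayes predictor for which $g^{(j)}=0$ for $j>s$, while $\mathbb E[g^{(s)}]$ is nonzero for every $\tau$ and stays bounded away from zero as $\tau\to0$.*

*Consequently, at any fixed temperature, $\mathbb E[g]=0$ for all policy networks and Bayes predictors if and only if $s_k^*>k$.*

We call a problem *invisible* if $s_k^*>k$. On such a problem, every policy is stationary for the mean task gradient, regardless of its loss.

The reason is that a Bayes predictor's residual is orthogonal to every function of the acquired values. A nonzero mean must therefore come from correlation with unacquired features. By (3), each link of a chain contributes at most one power of those features.

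The proof of *(i)* uses only that $R_t$ is a bounded function of acquired values and independent noise. The conclusion thus persists if $R_t$ is replaced by the surrogate Jacobian of plain ST, Gumbel–Rao (Paulus et al., 2021), ZGR (Shekhovtsov, 2023) or ReinMax (Liu et al., 2023). It also covers DiFA, whose update at step $t$ is a chain of length one and has mean zero if $s_{t+1}^*\ge2$. It does not cover GDFS, which evaluates the predictor at relaxed masks.

Invisibility places no restriction on the underlying decision problem.

**Theorem 2 (Every bounded problem has an invisible version).** *Suppose the features are bounded scalars, and let $\epsilon\in(0,1)$. There are $L>0$ and random integers $n_a\in\{0,\dots,k+1\}$ such that the features $x_a'=x_a+Ln_a$ have the following properties.*

*(i) $x'=x$ with probability at least $1-\epsilon$.*

*(ii) Each $x_a$ is a function of $x'_a$, and for every $S$, the law of $(x,y)$ given $x'_S$ equals its law given $x_S$.*

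*(iii) The problem $(x',y)$ is invisible.*

By *(ii)*, the two problems have the same optimal values and optimal actions for all costs, budgets and planning depths. Rare outliers that destroy no information can therefore remove the entire mean gradient. Conversely, a suitable encoding lowers the residual degree to one.

**Proposition 1 (Encodings of residual degree one).** *Suppose the features are bounded scalars and, under a Bayes predictor, $J$ is not the same for all policies. For all but countably many $\omega\in\mathbb R$, the encoding $x_a\mapsto(x_a,\cos\omega x_a,\sin\omega x_a)$ has $s_k^*=1$. For finite-valued features, so does one-hot encoding.*

The encoding must be applied *before* masking, since anything applied afterward is part of the network. It removes the obstruction of Theorem 1, but does not guarantee a descent direction.

### 3.3 The Degree Visible to a Minibatch

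NM-PPG lowers the temperature during training. At low temperature, a chain of length $j$ is negligible unless all $j$ of its decisions are nearly tied, which has probability of order $\tau^j$. A minibatch may contain no such event.

**Theorem 3 (Batch-size thresholds).** *For any fixed networks, the limits $\bar g^{(j)}\triangleq\lim_{\tau\to0}\mathbb E[g^{(j)}]$ exist. Let $\tau\to0$ with $\log N/\log(1/\tau)\to\gamma\in(0,\infty)\setminus\{1,\dots,k\}$. Then*
$$
\widehat g\longrightarrow\sum_{1\le j\le\min\{k,\gamma\}}\bar g^{(j)}\qquad\text{in probability.} \tag{5}
$$
*In particular, $\widehat g\to0$ in probability for all policy networks and Bayes predictors if and only if $s_k^*>\min\{k,\gamma\}$.*

Each additional degree thus costs a factor $1/\tau$ in batch size. If gradients are clipped, as in NM-PPG, the expected update converges to the clipped value of (5) by bounded convergence.

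For $1<\gamma<2$, the limit is the same as if the policy's inputs were detached. The published batch size $N=256$ and final temperatures $0.05$ and $0.02$ give ratios of about $1.85$ and $1.42$. These figures are only indicative, since the theorem is asymptotic at fixed $k$.

### 3.4 Imperfect Predictors

**Proposition 2 (Approximate and stationary predictors).**

*(i) On an invisible problem, every predictor network satisfies $\mathbb E[g]=\sum_j\mathbb E[(f-p_S)^\top H^{(j)}]$, where $S$ is the acquired set. For $\tau\le1/2$,*
$$
\|\mathbb E[g]\|\le C\sqrt{\mathbb E[\operatorname{KL}(p_S\,\|\,f)]},
$$
*where $C$ depends only on $k$ and the moments of the $B_t$ and $K_t$.*

*(ii) Let $k=1$, and suppose $\mathbb E[x_b\mid x_a,y]=\mathbb E[x_b]$ for all $a\ne b$. Let $u(v,m)=F(Wv+Vm)$, where the derivatives of $F$ satisfy the moment conditions of Section 2. If the expected gradient of the prediction loss with respect to $(W,V)$ is zero, then $\mathbb E[g]=0$.*

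On an invisible problem, the policy therefore learns only from the predictor's errors. Section 4 shows that these errors can push it in either direction. Part *(ii)* makes no expressivity assumption and applies at every stationary point of an unregularized predictor with a linear first layer.

### 3.5 Soft Budgets

We now let $k=1$, charge $\alpha c(a)>0$ for feature $a$, and add the stopping action $d+1$. The predictor is fixed. Since all instances share the initial state, we take the logits $z\in\mathbb R^{d+1}$ as parameters and write $\pi=\operatorname{softmax}(z)$.

Let $\tilde a=\operatorname{softmax}((z+\varepsilon)/\tau)$ and $q=\tilde a_{d+1}$. The feature $a_0$ and its relaxation $\tilde r_0$ are computed from the first $d$ coordinates. NM-PPG applies ST differentiation to
$$
q\,\ell_0+(1-q)\big(\alpha\,c^\top m_1+\ell_1\big),
$$
where $\ell_t$ is the loss at $m_t$. With an entropy bonus of weight $\lambda$, the mean training dynamics are
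$$
\dot z=-\mathbb E[g]+\lambda\nabla_z\mathcal H(\pi). \tag{6}
$$

**Theorem 4 (Training solves a zero-sum game).**

*(i) For any distribution and predictor network, there is a skew-symmetric matrix $M$ such that $-\mathbb E[g]\to\pi\odot M\pi$ as $\tau\to0$, locally uniformly in $z$.*

*(ii) For $\lambda>0$, the equation $\pi=\operatorname{softmax}(M\pi/\lambda)$ has a unique solution $\pi^\lambda$. From every initialization, the solution of (6) satisfies*
$$
\lim_{\tau\to0}\ \limsup_{t\to\infty}\|\pi(t)-\pi^\lambda\|=0.
$$

*(iii) If the predictor is Bayes and $s_1^*\ge2$, then for all features $a,b$,*
$$
M_{ab}=\alpha\big(c(b)-c(a)\big),\qquad M_{a,d+1}=I(y;x_a)-\alpha c(a),
$$
*where $I$ is mutual information. Every limit point of $\pi^\lambda$ as $\lambda\to0$ either is supported on the cheapest features or has exactly the same objective value as stopping immediately.*

The policy $\pi^\lambda$ is a quantal response equilibrium (McKelvey & Palfrey, 1995) of the game in which action $a$ beats action $b$ by $M_{ab}$. In case *(iii)*, each feature is compared correctly with stopping, because that comparison uses loss values. Two features are compared by price alone, because their comparison uses loss derivatives.

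## 4 Examples

We illustrate the results with four exact calculations.

**A Benchmark Component.** Let $x\sim\mathcal N(0,I_d)$ with $d\ge6$, and let
$$
\Pr(y=1\mid x)=\Big(1+\exp\big(1.2\textstyle\sum_{a=3}^6x_a^2-4.2\big)\Big)^{-1}.
$$
This is the quadratic branch of the Syn1 and Syn3 datasets used to evaluate NM-PPG, taken in isolation. Sign symmetry makes (4) vanish at degree one. For $3\notin S$, the posterior given $(x_S,x_3)$ strictly decreases in $x_3^2$, so $s_k^*=2$ for every $1\le k<d$. With a Bayes predictor, DiFA has zero mean gradient at every such budget. NM-PPG obtains a nonzero limit in (5) only if $k\ge2$ and $\gamma>2$.

**An Easy but Invisible Problem.** Let $x_1$ be uniform on $\{0,\dots,2^{k+1}-1\}$. Let $y$ be the parity of its binary digits, flipped with probability $\delta\in(0,1/2)$, and let the other features be independent noise. One acquisition achieves the Bayes error $\delta$. However,
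$$
\sum_{n<2^{k+1}}(-1)^{\operatorname{parity}(n)}e^{nw}=\prod_{i=0}^k\big(1-e^{2^iw}\big)
$$
vanishes to order $k+1$ at $w=0$. The two classes therefore share their first $k$ moments, as in Prouhet (1851), and the problem is invisible. In particular, the uniform policy is stationary, although it misses the only useful feature with probability $1-k/d$.

**Overconfidence Reverses the Gradient.** Let $d=2$ and $k=1$. Take $y$ uniform on $\{0,1\}$, $x_1\mid y\sim\mathcal N(0,\sigma_y^2)$ with $\sigma_0\ne\sigma_1$, and $x_2$ independent noise. The Bayes log-odds have the form $\Lambda=\kappa_2x_1^2+\kappa_0$. Give the predictor log-odds $\rho(\kappa_2v_1^2+\kappa_0m_1^2)$ with $\rho>0$, and give the policy logits $(\theta,0)$.

The mask derivative of the log-odds is $(2\rho\Lambda,0)$ after acquiring $x_1$ and zero after acquiring $x_2$. Writing $\varsigma$ for the logistic function,
$$
\mathbb E[g]=2\rho\;\mathbb E\big[(\varsigma(\rho\Lambda)-\varsigma(\Lambda))\Lambda\big]\cdot\mathbb E\big[\mathbf 1\{a_0=1\}\,\tilde r_{0,1}\tilde r_{0,2}\big]/\tau .
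$$
This has the sign of $\rho-1$ for all $\theta$ and $\tau$. Mean gradient descent converges to the informative feature for every $\rho<1$ and to the noise feature for every $\rho>1$.

**Rock–Paper–Scissors.** Use the same data with a Bayes predictor and a soft budget. Write $I_1=I(y;x_1)$, and suppose $c(1)>c(2)$ and $I_1>2\alpha c(1)$. In the game $M$, the informative feature beats stopping, stopping beats noise, and noise beats the informative feature. Appendix B.7 shows that, as $\lambda\to0$,
$$
\pi^\lambda\to\pi^*=\frac1{I_1}\Big(\alpha c(2),\ \ I_1-\alpha c(1),\ \ \alpha c(1)-\alpha c(2)\Big). \tag{7}
$$
The more informative $x_1$ is, the less often it is acquired. NM-PPG deploys its most probable action, which here is to pay for noise, the worst of the three. In the zero-temperature dynamics without entropy, every nonconstant trajectory is periodic.

## 5 Conclusion

We determined what ST policy gradients can detect in AFA under an optimal predictor. *(i)* Their mean depends on the label only through correlations with polynomials of the unacquired features. *(ii)* The detectable degree is exactly the horizon, and at low temperature it is further capped by $\log N/\log(1/\tau)$. *(iii)* When these correlations vanish, prediction errors and prices determine the mean task update, and either can direct it toward noise.

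Our results concern the population distribution, and our soft-budget analysis covers one acquisition. They are compatible with the reported success of NM-PPG, whose benchmarks may have small residual degree and whose predictors are regularized. Measuring the contribution of each effect requires experiments, which we have not run.

## A Relation to Prior Gradient Analyses

*(i) Vanishing first-order scores.* The pruning observation of LeCun et al. (1990) and Molchanov et al. (2017) corresponds to the degree-zero terms in Theorem 1. Our characterization also accounts for unacquired features and policy feedback, and includes a converse. The residual degree is analogous to the generative exponent of single-index models (Damian et al., 2024).

*(ii) Polynomial exactness.* The degree in Shekhovtsov (2023), Liu et al. (2023) and He & Wu (2026) refers to the discrete variable, which here is the mask. Ours refers to the data and applies to every differentiable extension between masks. The endpoint average in (10) below is the trapezoid rule underlying the first two of these works.

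*(iii) Rare gradients.* Shekhovtsov (2021) observes that a non-negligible gradient crosses $j$ binary Gumbel–Softmax layers with probability $O(\tau^j)$. Suh et al. (2022) show that rare large derivatives make finite-sample pathwise gradients appear biased. Theorem 3 identifies the minibatch limit when chains of all lengths are present.

*(iv) Game dynamics.* Our Lyapunov argument is modeled on the classical one for zero-sum replicator dynamics (Hofbauer & Sigmund, 1998). It uses a different function because (6) acts on logits.

## B Proofs

### B.1 Preliminaries

Fix a sequence $\mathbf a=(a_0,\dots,a_{k-1})$ of distinct features, with underlying set $S$. Compute $z_t$, $B_t$, $K_t$ and $f$ at the masks prescribed by $\mathbf a$, and compute $\tilde r_t$ from these logits. Let $A_t$ be the available feature with the largest perturbed logit. The rollout follows $\mathbf a$ exactly when
$$
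\mathbf 1_{\mathbf a}\triangleq\prod_{t<k}\mathbf 1\{A_t=a_t\}=1.
$$
This indicator is a function of $(x_S,\varepsilon)$. Given $(x,y)$, the pairs $(A_t,\tilde r_t)$ are independent across $t$.

We also use
$$
R_t=\frac1\tau\sum_{a<b}\tilde r_{t,a}\tilde r_{t,b}\,(e_a-e_b)(e_a-e_b)^\top. \tag{8}
$$

**Lemma 1 (Near ties).** *Let $U=z+\varepsilon$ be a vector of Gumbel-perturbed logits, let $\pi=\operatorname{softmax}(z)$, and fix $a\ne b$. Suppose $|h_\tau(U)|\le Ce^{-|U_a-U_b|/\tau}$.*

*(i) For every $\nu>0$, $\mathbb E|h_\tau|^\nu\le C^\nu\tau/(2\nu)$.*

*(ii) Suppose that, after substituting $U_b=U_a+\tau w$, the function $h_\tau$ converges almost everywhere to $h(w)\mathbf 1\{U_a>U_l\text{ for all }l\ne a,b\}$. Then $\mathbb E[h_\tau]/\tau\to\pi_a\pi_b\int h(w)\,dw$, locally uniformly in $z$.*

*Proof.* The difference $U_a-U_b$ is logistic, with density at most $1/4$. Integrating the assumed bound gives *(i)*.

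For *(ii)*, let $\varphi$ be the Gumbel density. The substitution gives
$$
\frac{\mathbb E[h_\tau]}{\tau}=\int h_\tau\;\varphi(U_a+\tau w-z_b)\prod_{l\ne b}\varphi(U_l-z_l)\,dU_{-b}\,dw .
$$
Since $|h_\tau|\le Ce^{-|w|}$ and $\varphi$ is bounded, dominated convergence applies. With $Z=\sum_le^{z_l}$, the limit is $\int h$ times
$$
\int e^{z_a+z_b-2t}\exp(-Ze^{-t})\,dt=e^{z_a+z_b}/Z^2=\pi_a\pi_b.
$$
Bounded translates of $\varphi$ have an integrable envelope. The argument therefore also applies along any $z_\tau\to z$, which gives local uniformity. $\square$

For $\tilde r=\operatorname{softmax}(U/\tau)$, the product $\tilde r_a\tilde r_b$ is at most the ratio of the smaller entry to the larger, which is $e^{-|U_a-U_b|/\tau}$. Under the substitution, $\tilde r_a\to0$ if another coordinate exceeds $U_a$. Otherwise,
$$
\tilde r\to(1-\varsigma(w))e_a+\varsigma(w)e_b,
$$
and the winner $A$ is $a$ for $w<0$ and $b$ for $w>0$. Hence the lemma applies to $\mathbf 1\{A=a'\}F(\tilde r)\tilde r_a\tilde r_b$ for every $a'$ and continuous $F$. Since $\varsigma(1-\varsigma)$ integrates to $1/2$ on each half-line,
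$$
\mathbb E[\mathbf 1\{A=a\}\,\tilde r_a\tilde r_b]/\tau\to\pi_a\pi_b/2. \tag{9}
$$

### B.2 Proof of Theorem 1

**1. Vanishing below the residual degree.** Fix $\mathbf a$, with set $S$. The quantities $\mathbf 1_{\mathbf a}$, $B_t$, $R_t$ and $D_{t,t'}$ are functions of $(x_S,\varepsilon)$. By (3), each $K_t$ is affine in the features outside $S$, with coefficients that depend on $x_S$. Each chain in $H^{(j)}$ has $j$ such factors. Thus
$$
\mathbf 1_{\mathbf a}H^{(j)}=\sum_{|\beta|\le j}x^\beta\,C_\beta(x_S,\varepsilon),
$$
where the monomials involve only features outside $S$. At fixed $\tau$, every $C_\beta$ has all moments.

The noise is independent of the data, so
$$
\mathbb E\big[\mathbf 1_{\mathbf a}(p_S-e_y)^\top H^{(j)}\big]=\sum_{|\beta|\le j}\mathbb E\Big[\mathbb E\big[(p_S-e_y)x^\beta\mid x_S\big]^\top C_\beta\Big].
$$
The term $\beta=0$ vanishes by the definition of $p_S$. The others vanish when $j<s_k^*$. So far, the predictor has been arbitrary. If it is Bayes, then $f=p_S$, and summing over $\mathbf a$ proves *(i)*.

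**2. Constructing the networks.** Let $s=s_k^*\le k$, and take $S$ and a monomial satisfying (4). Write the monomial as $\xi_1\cdots\xi_s$, where $\xi_i$ is a coordinate of a feature $b_i\notin S$, with repetitions allowed. There are a label $y_0$ and a smooth compactly supported function $\psi$ such that
$$
\mu\triangleq\mathbb E\big[(p_S-e_y)_{y_0}\,\psi(x_S)\,\xi_1\cdots\xi_s\big]\ne0.
$$
Order $S$ as $\mathbf a=(a_0,\dots,a_{k-1})$, put $S_t=\{a_0,\dots,a_{t-1}\}$, and set $t_i=k-s+i-1$ for $1\le i\le s$. Let $v^{[i]}$ be the input coordinate that carries $\xi_i$. For $T\subseteq[d]$, let $\chi_T(m)$ be smooth, equal to one near $\mathbf 1_T$, and equal to zero near every other binary mask.

Starting from any Bayes predictor $u^*$, define
$$
\begin{aligned}
z_\theta(v,m)&=\theta\,\chi_{S_{t_1}}(m)\,e_{b_1}+\sum_{i=2}^s\chi_{S_{t_i}}(m)\,v^{[i-1]}e_{b_i},\\
u(v,m)&=\sum_T\chi_T(m)\,u^*(\mathbf 1_T\odot v,\mathbf 1_T)+\chi_S(m)\,\psi(v_S)\,v^{[s]}e_{y_0}.
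\end{aligned}
$$
Because $b_i\notin S$, every term containing some $v^{[i]}$ vanishes on binary masks. Thus $u$ is Bayes. At $\theta=0$, all policy logits are zero, so the path and the vectors $\tilde r_t$ are independent of the data.

**3. Evaluating the gradient.** Only $B_{t_1}$ can be nonzero, so every contributing chain starts at $t_1=k-s$. Hence $g^{(j)}=0$ for $j>s$, and the only chain of length $s$ is $(t_1,\dots,t_s)$.

The first sum in $u$ contributes to $K_k$ a matrix that depends only on acquired values. Its contribution to this chain has degree at most $s-1$, and so has mean zero by Step 1.

The remaining contribution is supported on the event $E$ that $m_t=\mathbf 1_{S_t}$ for all $t_1\le t\le k$. On $E$,
$$
B_{t_1}=e_{b_1},\qquad K_{t_i}=\xi_{i-1}e_{b_i}e_{b_{i-1}}^\top\quad(i\ge2),
$$
and the remaining part of $K_k$ is $\psi(x_S)\xi_se_{y_0}e_{b_s}^\top$. Substituting into (2) gives $\mathbb E[g^{(s)}]=\mu\,w_\tau$, where
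$$
w_\tau=\mathbb E\Big[\mathbf 1_E\prod_{i=1}^s(D_{t_i+1,t_i})_{b_ib_i}(R_{t_i})_{b_ib_i}\Big].
$$

The integrand is nonnegative, so we obtain a lower bound by restricting to the path $\mathbf a$. On this path, $b_i$ never wins, so $\tilde r_{l,b_i}\le1/2$ for all $l$. Each $D$ factor is then at least $2^{-k}$. By (8) and independence,
$$
w_\tau\ge2^{-ks}\prod_{t<t_1}\frac1{d-t}\ \prod_{i=1}^s\frac{\mathbb E[\mathbf 1\{A_{t_i}=a_{t_i}\}\,\tilde r_{t_i,a_{t_i}}\tilde r_{t_i,b_i}]}{\tau}.
$$
This is positive for every $\tau$ and has a positive limit by (9), proving *(ii)*. For these networks, *(i)* gives $\mathbb E[g]=\mathbb E[g^{(s)}]\ne0$, which completes the equivalence. $\square$

### B.3 Proof of Theorem 2

Put $\delta=\epsilon/d$ and $w_0(t)=1-\delta$. For $t\in\mathbb R$, define $w_1(t),\dots,w_{k+1}(t)$ by
$$
\sum_{n=0}^{k+1}w_n(t)(t+n)^i=\mu_i\triangleq(1-\delta)\mathbf 1\{i=0\}+\frac{\delta}{k+1}\sum_{n=1}^{k+1}n^i,\qquad 0\le i\le k.
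$$
This is a nonsingular Vandermonde system. Its solution is continuous in $t$ and equals $\delta/(k+1)$ in every coordinate at $t=0$. The weights are therefore positive on some interval $|t|\le t_0$ with $0<t_0\le1/4$. They sum to one by the equation for $i=0$.

Choose $L$ so that $|x_a|\le Lt_0$ for every feature. Given $(x,y)$, draw the $n_a$ independently, with $\Pr(n_a=n\mid x,y)=w_n(x_a/L)$. A union bound gives *(i)*.

Any smooth $L$-periodic function that equals the identity on $[-L/3,L/3]$ maps $x_a'$ to $x_a$. Observing $x_S'$ is thus equivalent to observing $(x_S,n_S)$. The law of $n_S$ given $(x,y)$ depends only on $x_S$, which proves *(ii)*. Composing a Bayes predictor with this decoder gives a Bayes predictor for the new problem.

Finally, let $(x')^\beta$ be a monomial of degree at most $k$ in the features outside $S$. Conditional independence gives
$$
\mathbb E[(x')^\beta\mid x,y,n_S]=\prod_{b\notin S}L^{\beta_b}\mu_{\beta_b}.
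$$
This is a constant, so the conditional expectation in (4) is zero. This proves *(iii)*. $\square$

### B.4 Proof of Proposition 1

Suppose $p_{S\cup\{b\}}=p_S$ almost surely for all $|S|=k$ and $b\notin S$. Exchanging one element at a time shows that all posteriors $p_S$ with $|S|=k$ coincide almost surely. Every policy then has the same loss, contrary to the assumption.

Hence there are $S$, $b\notin S$, a label $y_0$ and a Borel set $E$ such that the signed measure
$$
\mu(T)=\mathbb E\big[(e_y-p_S)_{y_0}\mathbf 1\{x_S\in E\}\mathbf 1\{x_b\in T\}\big]
$$
is nonzero. It has compact support, so its Fourier transform is a nonzero entire function and has at most countably many zeros. At every other frequency, $\cos\omega x_b$ or $\sin\omega x_b$ satisfies (4). If $x_b$ is finite-valued, some atom has nonzero measure, and its indicator satisfies (4). Both encodings are injective and so preserve the posteriors. $\square$

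### B.5 Proof of Theorem 3

By (2) and (8), each coordinate of $g^{(j)}$ is a finite sum of terms of the form
$$
W(x,y)\prod_{t<k}\mathbf 1\{A_t=a_t\}F_t(\tilde r_t)\ \prod_{t\in\mathcal T}\frac{\tilde r_{t,b_t}\tilde r_{t,b_t'}}{\tau}.
$$
Here $|\mathcal T|=j$, and $b_t\ne b_t'$ are available features. The coefficient $W$ has all moments and does not depend on $\tau$. Each $F_t$ is a product of factors $1-\tilde r_{t,b}$, and so takes values in $[0,1]$.

Given $(x,y)$, the expectation factors over $t$. For $t\in\mathcal T$, the factor is at most $1/2$ and converges as $\tau\to0$, by Lemma 1. For $t\notin\mathcal T$, it is at most one and converges because $\tilde r_t\to e_{A_t}$ almost surely. Dominated convergence over the data shows that $\bar g^{(j)}$ exists.

The same factorization and Lemma 1*(i)* give, for every $\nu>0$,
$$
\mathbb E\|g^{(j)}\|^\nu\le C_\nu\,\tau^{(1-\nu)j}.
$$
Let $\widehat g^{(j)}$ be the minibatch average of $g^{(j)}$. If $j<\gamma$, then $N\tau^j\to\infty$, and $\nu=2$ gives
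$$
\mathbb E\|\widehat g^{(j)}-\mathbb E[g^{(j)}]\|^2\le C_2/(N\tau^j)\to0.
$$
If $j>\gamma$, then $N\tau^j\to0$. Taking $\nu=1/2$ and using subadditivity of the square root gives
$$
\mathbb E\|\widehat g^{(j)}\|^{1/2}\le N^{1/2}\,\mathbb E\|g^{(j)}\|^{1/2}\le C_{1/2}(N\tau^j)^{1/2}\to0.
$$
Summing over $j$ proves (5).

If $s_k^*>\min\{k,\gamma\}$ and the predictor is Bayes, the limit is zero by Theorem 1*(i)*. Otherwise, the networks of Theorem 1*(ii)* have limit $\bar g^{(s_k^*)}\ne0$. $\square$

### B.6 Proof of Proposition 2

For *(i)*, write $f-e_y=(f-p_S)+(p_S-e_y)$. Step 1 of Appendix B.2 eliminates the second part and gives the identity.

Conditional on $x$ and the realized path, the Gumbel vectors remain independent, each conditioned on its winner. We use the bound
$$
\mathbb E[\|R_t\|_2\mid x,\mathbf a]\le 2/(1-\tau)\qquad(\tau<1),
$$
established by Aronsson & Haghir Chehreghani (2026) in the first part of the proof of their Theorem 3. Since $\|D_{t,t'}\|_2\le1$, for $\tau\le1/2$ we obtain
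$$
\mathbb E\Big[\sum_j\|H^{(j)}\|_2\,\Big|\,x,\mathbf a\Big]\le Y\triangleq\sum_j\sum_{t_1<\dots<t_j}4^j\|K_k\|_2\|K_{t_j}\|_2\cdots\|K_{t_2}\|_2\|B_{t_1}\|_2.
$$
The vector $f-p_S$ is a function of $(x,\mathbf a)$. The Cauchy–Schwarz and Pinsker inequalities now give the claim with $C=(2\,\mathbb E[Y^2])^{1/2}$.

For *(ii)*, let $\delta_a$ be the gradient of the loss with respect to $Wv+Vm$ at mask $e_a$. It is a function of $(x_a,y)$. The blocks $W_a$ and $V_a$ affect the loss only when feature $a$ is acquired, which happens with positive probability and independently of the data. Stationarity therefore gives
$$
\mathbb E[\delta_ax_a^\top]=0,\qquad\mathbb E[\delta_a]=0.
$$
For $b\ne a$, the assumption gives $\mathbb E[\delta_ax_b^\top]=\mathbb E[\delta_a]\,\mathbb E[x_b]^\top=0$. Every mask derivative $\delta_a^\top(W_bx_b+V_b)$ thus has mean zero. Since $a_0$, $R_0$ and $B_0$ are independent of the data, $\mathbb E[g]=0$. $\square$

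### B.7 Proof of Theorem 4

**1. The limiting field.** Let $\mathcal L_0$ and $\mathcal L_a$ be the expected losses at masks $0$ and $e_a$. Define
$$
\Delta_a=\mathcal L_0-\mathcal L_a-\alpha c(a),\qquad\Gamma_{ab}=\alpha c(b)+\mathbb E\Big[\frac{\partial}{\partial m_b}\ell(f(x(m)),y)\Big|_{m=e_a}\Big].
$$
Differentiate the return and average over the data, which are independent of the noise. By (8),
$$
\mathbb E[g\mid\varepsilon]=\sum_{a\le d}\frac{q\,\tilde a_a}{\tau}\Delta_{a_0}(e_{d+1}-e_a)+\sum_{a<b\le d}\frac{(1-q)\tilde r_{0,a}\tilde r_{0,b}}{\tau}(\Gamma_{a_0a}-\Gamma_{a_0b})(e_a-e_b).
$$
Apply Lemma 1 to each term, using all $d+1$ perturbed logits.

In the first sum, a nonzero limit requires $a$ and stopping to be the two leaders, which forces $a_0=a$. In the second, it requires $a$ and $b$ to be the two leaders, since $1-q\to0$ if stopping exceeds them. Each of the two then wins on one half-line of $w$. Consequently,
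$$
-\mathbb E[g]\to\sum_{a<b\le d+1}\pi_a\pi_bM_{ab}(e_a-e_b)=\pi\odot M\pi
$$
locally uniformly, where $M$ is the skew-symmetric matrix with
$$
M_{a,d+1}=\Delta_a,\qquad M_{ab}=\tfrac12(\Gamma_{ab}-\Gamma_{aa}+\Gamma_{bb}-\Gamma_{ba})\qquad(a,b\le d). \tag{10}
$$

**2. Global convergence.** Brouwer's theorem gives a solution $\pi^\lambda$, whose entries are positive. The vector $M\pi^\lambda-\lambda\log\pi^\lambda$ is constant across coordinates. Taking its inner product with $\pi^\lambda$ identifies the constant:
$$
M\pi^\lambda=\lambda\big(\log\pi^\lambda+\mathcal H(\pi^\lambda)\mathbf 1\big). \tag{11}
$$
The limit of (6) is $\dot z=\pi\odot(M\pi-\lambda\log\pi-\lambda\mathcal H(\pi)\mathbf 1)$. Let
$$
\Phi(z)=\sum_a\pi_a^\lambda e^{-z_a},\qquad Z=\sum_ae^{z_a}.
$$
Skew-symmetry and (11) give
$$
(\pi^\lambda)^\top M\pi=-(\pi-\pi^\lambda)^\top M\pi^\lambda=-\lambda(\pi-\pi^\lambda)^\top\log\pi^\lambda.
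$$
Since $e^{-z_a}\pi_a=1/Z$, along the limiting field we have
$$
\dot\Phi=-\frac1Z\Big[(\pi^\lambda)^\top M\pi+\lambda(\pi-\pi^\lambda)^\top\log\pi\Big]=-\frac\lambda Z(\pi-\pi^\lambda)^\top(\log\pi-\log\pi^\lambda).
$$
This is negative unless $\pi=\pi^\lambda$. Any second solution would be a rest point by (11), so the solution is unique.

At every positive temperature, the field in (6) is smooth and bounded, and its entries sum to zero. Trajectories therefore stay on a hyperplane $\sum_az_a=\text{const}$. There, $\Phi$ is strictly convex, has compact sublevel sets, and attains its minimum $\Phi_{\min}$ exactly where $\pi=\pi^\lambda$.

Fix $\eta>0$. On the compact set $\{\Phi_{\min}+\eta\le\Phi\le\Phi(z(0))+\eta\}$, the limiting derivative $\dot\Phi$ is bounded above by a negative constant. By local uniformity, the same holds for all sufficiently small $\tau$. The trajectory then enters $\{\Phi\le\Phi_{\min}+\eta\}$ and stays there. Letting $\eta\to0$ proves *(ii)*.

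**3. Invisible problems.** For a Bayes predictor, $\mathcal L_0-\mathcal L_a=I(y;x_a)$. If $s_1^*\ge2$, equations (3) and (4) give $\Gamma_{ab}=\alpha c(b)$. Substituting into (10) gives the stated matrix.

By (11), every entry of $M\pi^\lambda$ is at most $\lambda\log(d+1)$. Any limit point $\pi$ therefore satisfies $M\pi\le0$. Since $\pi^\top M\pi=0$, equality holds on the support of $\pi$. There are two cases.

- If $\pi_{d+1}>0$, then $\sum_{a\le d}\pi_a\Delta_a=0$. The objective $\mathcal L_0-\sum_{a\le d}\pi_a\Delta_a$ then equals $\mathcal L_0$.
- If $\pi_{d+1}=0$, take a cheapest feature $a$. The inequality $0\ge(M\pi)_a=\alpha\sum_{b\le d}\pi_b(c(b)-c(a))$ forces $\pi$ to be supported on the cheapest features.

This proves *(iii)*. $\square$

**The rock–paper–scissors example.** Here
$$
M_{12}=\alpha(c(2)-c(1)),\qquad M_{13}=I_1-\alpha c(1),\qquad M_{23}=-\alpha c(2).
$$
Direct multiplication shows that the positive probability vector $\pi^*$ in (7) satisfies $M\pi^*=0$. If $M\pi\le0$, then $(\pi^*)^\top M\pi=0$ forces $M\pi=0$. A nonzero $3\times3$ skew-symmetric matrix has a one-dimensional kernel, so $\pi=\pi^*$. This proves (7).

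For the limiting field with $\lambda=0$, the function $\sum_a\pi_a^*e^{-z_a}$ has derivative $-(\pi^*)^\top M\pi/Z=0$. On the plane $\sum_az_a=\text{const}$, its nonminimal level sets are closed curves that contain no rest point. Each is therefore a periodic orbit. $\square$
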